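\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\makeatletter
\let\proof\@undefined
\let\endproof\@undefined
\makeatother

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ma}{\mathcal{A}}
\newcommand{\ms}{\mathcal{S}}
\newcommand{\mo}{\mathcal{O}}
\newcommand{\mem}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}

\title{\LARGE \bf
On Solving Convex Bellman Equations with\\
$\widetilde O(N^{3/2})$ Backups in Randomized Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Anderson acceleration tries to solve a Bellman equation with fewer backups by doing more computation between them.
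This paper asks how many backups suffice when that computation must take polynomial time.
We consider convex, monotone operators on $\R^N$ with a uniform discount factor $\gamma$ and bounded rewards.
Examples are the \emph{fast informed bound} (FIB) operator of a partially observable Markov decision process and the Bellman operator of a fully observable one.
We give a randomized polynomial-time algorithm that sees only values of the operator and finds the fixed point to accuracy $\varepsilon$ with $N^{3/2}\,\mathrm{polylog}(N/((1-\gamma)\varepsilon))$ backups.
The backups may carry arbitrary errors of inverse-polynomial size.
The best earlier polynomial-time bound known to us is quadratic in $N$, and nearly quadratically many evaluations are necessary for general convex minimization.
Our main tool is a geometric inequality that lets us estimate a cutting plane from $O(\log N)$ backups instead of $N$.
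\end{abstract}

\section{Introduction}\label{sec:intro}

Offline planners for partially observable Markov decision processes (POMDPs) often replace the exact Bellman equation by a finite-dimensional one.
The fast informed bound (FIB)~\cite{hauskrecht} is a standard example.
It has $N$ unknowns, one for each state-action pair, and is usually solved by applying its operator repeatedly.
Each application is called a \emph{backup}.
In the worst case, the number of backups is proportional to the effective horizon $H:=1/(1-\gamma)$.

Ermis, Park and Yang~\cite{ermis} reduced this number in experiments by applying Anderson acceleration (AA)~\cite{anderson} to FIB.
Related methods appear in~\cite{geist,park}.
AA needs only the values of the operator, and it chooses the next point by solving an auxiliary problem built from past values.
The guarantees in~\cite{ermis,park} establish convergence but no speedup.
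Indeed, on periodic chains, AA with a short memory can reproduce the plain iteration~\cite{lerman}.
Moreover, methods confined to the span of past residuals need $\Omega(\min\{N,H\})$ backups~\cite{goyal}.
This leaves the question behind these works: how few backups can be guaranteed if any polynomial amount of work is allowed between them?

Two lines of research give bounds that are polylogarithmic in $H$.
The first uses only contraction in $\|\cdot\|_\infty$.
Chen, Li and Yannakakis~\cite{cly} showed that $O(N^2\log(H/\varepsilon))$ evaluations suffice, and to our knowledge a later version of their paper lowers $N^2$ to $N$.
Their algorithm takes exponential time to choose each query.
A recent algorithm of OpenAI runs in polynomial time.
As presented by Fearnley~\cite{fearnley}, its number of evaluations is a polynomial of high degree.

The second line uses convexity.
A Bellman equation can be written as a convex minimization problem, and the method of Lee, Sidford and Vempala~\cite{lsv} then solves it in polynomial time with $\widetilde O(N^2)$ backups.
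Here and below, $\widetilde O$ hides powers of logarithms.
That method uses $\widetilde O(N)$ cutting planes and spends $\widetilde O(N)$ evaluations on each.
This is the best polynomial-time bound that we know.
For general convex problems it is optimal up to logarithms~\cite{kerger,zhang,vempala}, so an improvement must use more than convexity.

The goal of this paper is to go below the quadratic bound.
We assume that the operator is convex, monotone and uniformly discounted, with bounded rewards (Assumption~\ref{as}).
We obtain three results.
First, we prove an inequality for arbitrary finite point sets in Euclidean space (Lemma~\ref{lem:geo}).
It yields a shift of the query point after which $O(\log N)$ backups estimate a cutting plane, with noise controlled by the length and the depth of the cut.
Second, we build on it a randomized polynomial-time algorithm that needs $\widetilde O(N^{3/2})$ backups and tolerates errors of size $\varepsilon/\mathrm{poly}(N,H)$ in each (Theorem~\ref{thm}).
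Third, we deduce a bound for FIB that does not depend on the number of observations, and a bound for fully observable problems that does not depend on the number of actions (Corollary~\ref{cor}).

These results concern the number of backups.
They improve on the plain iteration when $H$ is large compared with $N^{3/2}$.
We do not claim that the exponent $3/2$ is optimal, or that the algorithm is faster than linear programming when the model is given explicitly.

\section{Background}

\subsection{POMDPs and the Fast Informed Bound}

Consider a POMDP with finite sets $\ms$, $\ma$, $\mo$ of states, actions and observations.
Let $T^{s,a}_{s'}$ and $\Omega^{s',a}_o$ be its transition and observation probabilities, $r$ its reward and $\gamma\in(0,1)$ its discount factor.
FIB keeps one vector $\alpha_a\in\R^{|\ms|}$ for each action.
Its operator acts on the stacked vector $\alpha\in\R^{|\ms||\ma|}$ by
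\begin{equation}\label{eq:fib}
\begin{split}
(F\alpha)_a(s):={}&r(s,a)\\
&+\gamma\sum_{o\in\mo}\max_{a'\in\ma}\sum_{s'\in\ms}\Omega_o^{s',a}T_{s'}^{s,a}\alpha_{a'}(s').
\end{split}
\end{equation}
If $\alpha^\star$ is the fixed point, then $\max_a b^\top\alpha_a^\star$ bounds the optimal value at the belief $b$ from above~\cite{hauskrecht}.
We use only the following properties.

\begin{assumption}\label{as}
$N\ge2$, and $F:\R^N\to\R^N$ satisfies:
$(i)$ each coordinate of $F$ is convex;
$(ii)$ $x\le y$ implies $Fx\le Fy$;
$(iii)$ $F(x+t\one)=Fx+\gamma t\one$ for all $t\in\R$;
$(iv)$ $\|F0\|_\infty\le1$.
\end{assumption}

By $(ii)$ and $(iii)$, $F$ is a $\gamma$-contraction in $\|\cdot\|_\infty$.
By $(iv)$, its fixed point satisfies $\|\alpha^\star\|_\infty\le H$.

\subsection{Anderson Acceleration and the Backup Model}

AA takes as its next estimate an affine combination of recent values of $F$, with weights found by least squares.
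With the regularization of~\cite{fu} and parameter $\eta_0$, a step is at most $1+2/\eta_0$ times as long as the residual~\cite[Eq.~(22)]{park}.
Hence, for fixed $\eta_0$, it needs $\Omega(H)$ steps to halve the error even for $F\alpha=1+\gamma\alpha$.

We keep the information model of AA and drop the restriction on the form of the next estimate.
The algorithm knows $N$ and $\gamma$.
A backup at a point $x\in\R^N$ of its choice returns a vector $\hat Fx$ with
\[
\|\hat Fx-Fx\|_\infty\le\varepsilon_F .
\]
As in~\cite[Theorem~1]{ermis}, the errors are otherwise arbitrary, and they may depend on the past.
Running time counts operations on real numbers, with standard matrix factorizations regarded as polynomial-time operations.

We write $e_j$ for the $j$th unit vector and $\|c\|_\Gamma:=(c^\top\Gamma c)^{1/2}$.
We also set $\spn(x):=\max_jx_j-\min_jx_j$.
Logarithms are natural unless a base is shown.

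\subsection{Probabilistic Tools}

We use three known facts.

\begin{itemize}
\item[(F1)] Linear images of log-concave distributions are log-concave.
If a real log-concave variable $Y$ has standard deviation $\varsigma>0$, then its density is at most $1/\varsigma$, and $\Pr(|Y-\E Y|>t\varsigma)\le e^{1-t}$ for $t\ge0$~\cite[Sec.~5]{lv07}.

\item[(F2)] Suppose that a log-concave density on $[-D,D]^N$, $D\ge1$, can be evaluated up to normalization and has an $L$-Lipschitz logarithm, $L\ge1$.
Let $\bar m$ and $\Sigma$ be its mean and covariance.
With probability $1-\beta$ and in time $\mathrm{poly}(N,1/\eta,\log(DL/\beta))$, random walks~\cite{lv06,lv07} produce $m$ and $\hat\Sigma$ with
\begin{equation}\label{eq:moments}
\|m-\bar m\|_{\Sigma^{-1}}\le\eta,\qquad \Sigma\preceq\hat\Sigma\preceq2\Sigma .
\end{equation}

\item[(F3)] If $X$ is a finite sum of martingale differences $\Xi_l$ in a Euclidean space, then $\E\|X\|_2\le C_0\,\E(\sum_l\|\Xi_l\|_2^2)^{1/2}$ for an absolute constant $C_0$.
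This is Davis's inequality~\cite{davis}.
The vector case follows from the scalar case by projecting on an independent Gaussian vector.
\end{itemize}

\section{Accelerated Algorithm}

Our algorithm is a cutting-plane method that does not compute its cutting planes.
It rests on two ideas.
The first is that the normal of each cut has the form $e_i-p$ for a probability vector $p$, and such a vector can be estimated by sampling.
The second is that rough estimates suffice to move the iterate.
Accurate estimates are needed only for the few cuts that are kept in memory.

\subsection{Cutting Planes from Backups}

Let $\bar x$ be the average of the coordinates of $x$, and define
\[
Ux:=Fx+(1-\gamma)\bar x\one,\qquad f(x):=\max_i\,(Ux-x)_i .
\]
The operator $U$ is convex and monotone, and $U(x+t\one)=Ux+t\one$.
Thus each coordinate $U_i$ is $1$-Lipschitz in $\|\cdot\|_\infty$, and its gradients are probability vectors.
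One backup gives $Ux$ and $f(x)$ to within $\varepsilon_F$.
We measure progress by the gap
\[
\Delta(x):=f(x)-f(\alpha^\star),
\]
which does not change when a multiple of $\one$ is added to $x$.
Since $U\alpha^\star-\alpha^\star=(1-\gamma)\bar\alpha^\star\one$, we have $\Delta(0)\le2$.

\begin{lemma}\label{lem:gap}
For every $x$, $\spn(x-\alpha^\star)\le NH\Delta(x)$.
Moreover, $\alpha:=x+H(\hat Fx-x)_1\one$ satisfies
\[
\|\alpha-\alpha^\star\|_\infty\le2NH^2\Delta(x)+H\varepsilon_F .
\]
\end{lemma}

\begin{proof}
Let $y:=x-\alpha^\star$, and let $i$ minimize $y_i$.
Then $Fx\ge\alpha^\star+\gamma y_i\one$, so
\[
\Delta(x)\ge(Ux-x)_i-f(\alpha^\star)\ge(1-\gamma)(\bar y-y_i)\ge\frac{\spn(y)}{NH}.
\]
Next, write $y=t\one+y'$ with $\|y'\|_\infty=\spn(y)/2$.
The number $(\hat Fx-x)_1$ differs from $-t/H$ by at most $\spn(y)+\varepsilon_F$.
Hence $\|\alpha-\alpha^\star\|_\infty\le\spn(y)/2+H(\spn(y)+\varepsilon_F)$.
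\end{proof}

The next lemma gives access to an approximate subgradient of $U_i$.
The random perturbation in it follows~\cite{lsv}.

\begin{lemma}\label{lem:fd}
Fix $x$, $i$, $\delta>0$ and $\zeta\in(0,1)$, and suppose that $\varepsilon_F\le\delta\zeta^3/(64N^3)$.
Draw $x'$ uniformly from $x+[-\delta/16,\delta/16]^N$, and let $p:=\nabla U_i(x')$, which exists almost surely.
Then
\begin{equation}\label{eq:subgrad}
U_i(y)\ge U_i(x)+p^\top(y-x)-\delta/8\quad\text{for all }y.
\end{equation}
With probability at least $1-\zeta$, the following operations are available after one backup at $x'$.
\begin{itemize}
\item \emph{Measurement.} For any $v$, one backup gives $p^\top v$ to within $\zeta\|v\|_\infty$.
\item \emph{Sampling.} For any positive vector $d$, $\lceil\log_2N\rceil$ backups give a random index.
Except with probability $2N\zeta\max_jd_j/\min_jd_j$, it equals a fresh exact sample from the distribution $(p_jd_j/p^\top d)_j$.
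\end{itemize}
\end{lemma}

\begin{proof}
Inequality~\eqref{eq:subgrad} follows from the gradient inequality at $x'$ and the Lipschitz property.

Let $\mathcal D(v):=U_i(x'+v)-U_i(x')-p^\top v$, which is convex and nonnegative.
Set $t:=\delta\zeta^2/(16N^3)$ and $h:=Nt$.
If $\|v\|_\infty\le1$, then $tv$ lies in the convex hull of the points $\pm he_j$.
Therefore
\[
0\le\mathcal D(tv)\le\sum_j\big[\mathcal D(he_j)+\mathcal D(-he_j)\big].
\]
Fix $j$ and all coordinates of $x'$ other than $x'_j$.
The bracket equals $\varphi(x'_j)-\varphi(x'_j-h)$, where $\varphi(x'_j):=U_i(x'+he_j)-U_i(x')$ lies in $[0,h]$.
Its integral over any interval is a difference of two integrals of $\varphi$ over intervals of length $h$, and so is at most $h^2$.
Thus the bracket has mean at most $8h^2/\delta$, and
\[
\E\sup_{\|v\|_\infty\le1}\mathcal D(tv)/t\le8N^3t/\delta=\zeta^2/2 .
\]
By Markov's inequality, the supremum is at most $\zeta/2$ with probability at least $1-\zeta$.
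The backup errors change the difference quotient $(U_i(x'+tv)-U_i(x'))/t$ by at most $2\varepsilon_F/t\le\zeta/2$.
This gives the measurement operation.

To sample, draw $\omega$ uniformly from $(0,1)$.
The least $j$ with $\sum_{l\le j}p_ld_l-\omega\,p^\top d\ge0$ has the required distribution.
Find it by binary search, using one measurement for each sign.
Every sign is correct unless $\omega$ is within $\zeta\max_jd_j/\min_jd_j$ of one of the $N$ numbers $\sum_{l\le j}p_ld_l/p^\top d$.
\end{proof}

\subsection{Simulation Method for a Cut}

Let $c:=e_i-p$.
If $j$ is drawn from $p$, then $e_i-e_j$ is an unbiased estimate of $c$.
However, a cutting-plane method measures errors in a norm $\|\cdot\|_\Gamma$ that can be very ill-conditioned, and $\|e_i-e_j\|_\Gamma$ can be far larger than $\|c\|_\Gamma$.
We show that, outside $O(\log N)$ directions, the excess is bounded by $c^\top\psi$ for a single vector $\psi$ that depends only on $\Gamma$.
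Shifting the query point along $\psi$ then deepens the cut in proportion to this excess.

Set
\[
\rho:=1/72,\qquad \ell:=1+12\sqrt{\log N}.
\]

\begin{lemma}\label{lem:geo}
Let $0\prec\Gamma\preceq R^2I$ with $R\ge1$.
In time $\mathrm{poly}(N,\log R)$, one can compute $\psi\in\R^N$ and subspaces $V_1,\dots,V_N$ of dimension at most $20\log N$ with the following property.
For every $i$ and every probability vector $p$, the vector $c=e_i-p$ satisfies
\begin{equation}\label{eq:geo}
\sum_jp_j\dist_\Gamma(e_i-e_j,V_i)\le c^\top\psi+(\ell-1)\|c\|_\Gamma+\rho .
\end{equation}
\end{lemma}

\begin{proof}
Let $\phi_j:=\Gamma^{1/2}e_j$ and $\phi_{ij}:=\phi_i-\phi_j$, and let $Z$ be a standard Gaussian vector in $\R^N$.
Consider the convex function
\[
\psi\mapsto\E\max_j(\psi_j+\phi_j^\top Z)-\bar\psi .
\]
It is invariant under adding multiples of $\one$, and it is at least $\max_j\psi_j-\bar\psi$.
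It therefore has a minimizer $\psi^0$.
Ties in the maximum have probability zero, so the function is differentiable.
Its gradient vanishes at $\psi^0$, which means that each polyhedron
\[
\mathcal C_i:=\{z:\psi^0_i-\psi^0_j+\phi_{ij}^\top z\ge0\text{ for all }j\}
\]
has Gaussian measure $1/N$.

The law of $Z$ given $Z\in\mathcal C_i$ is log-concave, and its relative entropy with respect to the law of $Z$ is $\log N$.
Let $\mu^0_i$ be its mean, and let $t_1,\dots,t_N$ be the eigenvalues of its covariance.
Since Gaussians maximize entropy for a given covariance,
\[
\|\mu_i^0\|_2^2+\sum_l(t_l-1-\log t_l)\le2\log N .
\]
All terms are nonnegative, and an eigenvalue below $1/4$ contributes more than $1/2$.
Thus $\|\mu^0_i\|_2\le\sqrt{2\log N}$, and at most $4\log N$ eigenvalues are below $1/4$.
Let $E^0_i$ be the orthogonal projection onto their eigenvectors.

Given $Z\in\mathcal C_i$ and $j\ne i$, the variable $Y:=\psi^0_i-\psi^0_j+\phi_{ij}^\top Z$ is nonnegative and log-concave.
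Its standard deviation $\varsigma$ is at least $\frac12\|(I-E_i^0)\phi_{ij}\|_2$.
By (F1), its density is at most $1/\varsigma$, so its mean is at least $\varsigma/2$.
Hence
\begin{equation}\label{eq:pair}
\|(I-E^0_i)\phi_{ij}\|_2\le4\big(\psi^0_i-\psi^0_j+\phi_{ij}^\top\mu^0_i\big).
\end{equation}

To compute a solution, consider the following convex system in $\psi$, vectors $\mu_i$ and symmetric matrices $E_i$:
\begin{gather*}
\|(I-E_i)\phi_{ij}\|_2\le\psi_i-\psi_j+\phi_{ij}^\top\mu_i+\rho/2\quad\text{for all }i,j,\\
\|\mu_i\|_2\le6\sqrt{\log N},\qquad\|E_i\|_F^2\le5\log N,\\
\|\psi\|_\infty\le13R\sqrt{\log N}.
\end{gather*}
Normalize $\psi^0_1=0$.
Then~\eqref{eq:pair} gives $\|4\psi^0\|_\infty\le12R\sqrt{\log N}$.
So $(4\psi^0,4\mu_i^0,E_i^0)$ satisfies every constraint with slack bounded below by a constant.
The feasible set therefore contains a ball of radius $(NR)^{-O(1)}$, and the ellipsoid method~\cite{gls} finds a solution in the stated time.

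Let $V'_i$ be spanned by the eigenvectors of $E_i$ with eigenvalue above $1/2$.
Then $\dim V_i'\le4\|E_i\|_F^2\le20\log N$, and $\dist(v,V_i')\le2\|(I-E_i)v\|_2$ for all $v$.
Return $2\psi$ and $V_i:=\Gamma^{-1/2}V'_i$.
Doubling the first constraint and averaging it with weights $p_j$ gives~\eqref{eq:geo}, because $\sum_jp_j\phi_{ij}=\Gamma^{1/2}c$.
\end{proof}

The partition into cells of equal mass is the construction of semi-discrete optimal transport~\cite{aha}.
It is also a relative of the balanced points of~\cite{cly}, which are used there to discard candidate solutions.
Here its role is to bound the variance of an estimator.

We measure the part of $c$ in $V_i$ and sample the rest.
Let $P$ be the $\Gamma$-orthogonal projection onto $V_i$, and put
\[
d_j:=\|(I-P)(e_i-e_j)\|_\Gamma+\rho,\qquad\tau:=p^\top d .
\]
To \emph{set up the sampler}, we measure $\tau$, obtaining $\hat\tau$.
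We also measure $c^\top\Gamma v$ for each $v$ in a $\Gamma$-orthonormal basis of $V_i$, obtaining an approximation $\hat c$ of $Pc$.
Let $\sigma:=\|\hat c\|_\Gamma+\hat\tau$.
To \emph{draw a sample}, we pick $j$ with probability $p_jd_j/\tau$ and return
\begin{equation}\label{eq:g}
g:=\frac1\sigma\Big(\hat c+\frac{\hat\tau}{d_j}(I-P)(e_i-e_j)\Big).
\end{equation}
The setup and each sample take $O(\log N)$ backups.

\begin{lemma}\label{lem:est}
Let $3\sqrt NR\zeta\le\xi\le\rho/2$.
Suppose that measurements have the accuracy stated in Lemma~\ref{lem:fd} and that sampling is exact.
Then $\sigma>0$, every sample has $\|g\|_\Gamma\le1$, and $\bar g:=\E g$ satisfies
\[
\|\sigma\bar g-c\|_\Gamma\le2\xi,\qquad c^\top\psi\ge\sigma-\ell\|c\|_\Gamma-3\rho .
\]
\end{lemma}

\begin{proof}
We have $\rho\le d_j\le3R$, and $\|\Gamma v\|_\infty\le R$ whenever $\|v\|_\Gamma=1$.
Hence $|\hat\tau-\tau|\le\xi$ and $\|\hat c-Pc\|_\Gamma\le\xi$.
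In particular, $\sigma\ge\hat\tau\ge\rho/2$.
The triangle inequality gives $\|g\|_\Gamma\le1$.
Next,
\[
\sigma\bar g-c=(\hat c-Pc)+\frac{\hat\tau-\tau}{\tau}(I-P)c,
\]
and $\|(I-P)c\|_\Gamma\le\tau$, which gives the first inequality.
Finally, $\sigma\le\|c\|_\Gamma+\tau+2\xi$, while~\eqref{eq:geo} gives $\tau\le c^\top\psi+(\ell-1)\|c\|_\Gamma+2\rho$.
\end{proof}

\subsection{The Algorithm}\label{sec:alg}

One \emph{run} starts from a point $z$ and a scale $\delta$ with $\Delta(z)\le2\delta$.
It searches for a better point of the form $z+\delta u$.
It keeps a vector $\theta$ that sums rough estimates of cuts, and a list $\mem$ of accurate estimates.
These define the log-concave density
\begin{equation}\label{eq:nu}
\nu(v)\propto\exp\Big(\theta^\top v-\sum_{y\in\mem}|y^\top v|\Big),\quad v\in[-D,D]^N,
\end{equation}
where $D:=2NH$.
The next query is the mean of $\nu$, shifted along $\psi$.

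The run also keeps a matrix $W$.
For each stored cut, we add its outer product to $W$ and subtract a multiple of the second moment of its samples.
Thus $W^{-1}$ is large in directions where noise has accumulated.
Including $W^{-1}$ in $\Gamma$ keeps later samples small in those directions.

Querying the mean of a log-concave density comes from~\cite{bv,hak}.
Storing a random subset of the cuts is in the spirit of online row sampling~\cite{cmp}.

Let $C$ be a sufficiently large absolute constant.
The memory size $M$, batch size $B$, step size $\eta$, storage probability $q$, iteration limit $K$ and remaining parameters are
\begin{equation}\label{eq:par}
\begin{aligned}
M&:=\lceil C\ell^2N\log(NH)\rceil, & B&:=\lceil C\ell^2\sqrt M\rceil,\\
\eta&:=1/(C\ell^2M^{1/4}), & q&:=1280\,\ell^2\eta^2,\\
K&:=\lfloor M/(8q)\rfloor, & \kappa&:=1/(64\ell^2),\\
\lambda&:=1/((M+1)ND^2), & \xi&:=\rho^2/(\sqrt ND).
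\end{aligned}
\end{equation}
For large $C$, we have $32\eta\ell\le1$ and $q\le1/2$.
Set $R^2:=2ND^2+1/\lambda+1$.
Let $\zeta$ be the largest number with
\begin{equation}\label{eq:zeta}
\begin{gathered}
3\sqrt NR\zeta\le\xi,\\
K\zeta+6(K+MB)NR\zeta/\rho\le1/8 .
\end{gathered}
\end{equation}
Then $1/\zeta\le(NH)^{O(1)}$.

\begin{algorithm}
\caption{One run}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: point $z$, scale $\delta$;
\STATE Initialize $\theta:=0$, $\mem:=\emptyset$, $W:=\lambda I$;
\FOR{$k=0,\dots,K-1$, as long as $|\mem|<M$}
\STATE Estimate the moments $m,\hat\Sigma$ of~\eqref{eq:nu} by (F2), with failure probability $1/(8K)$;
\STATE Set $\Gamma:=\hat\Sigma+W^{-1}+\rho^2I$, and compute $\psi$ and $V_1,\dots,V_N$ by Lemma~\ref{lem:geo};
\STATE Set $u:=m+32\eta\psi$ and $x^k:=z+\delta u$;
\STATE Choose $i$ maximizing $(\hat Fx^k-x^k)_i$;
\STATE Apply Lemma~\ref{lem:fd} to $(x^k,i)$ and set up the sampler;\label{line:setup}
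\IF{a fresh coin with bias $q$ shows tails}
\STATE Draw one sample $g$, and set $\theta:=\theta+\eta g$;
\ELSE
\STATE Draw $g_1,\dots,g_B$, and set $y:=\frac1B\sum_lg_l$ and $S:=\frac1B\sum_lg_lg_l^\top$;
\STATE Append $y$ to $\mem$;
\STATE Set $W:=W+yy^\top-\kappa S+\lambda I$;
\ENDIF
\ENDFOR
\STATE \textbf{return} the $x^k$ with the least measured value of $f$;
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} describes a run.
An iteration is a \emph{moving step} if the coin shows tails, which has probability $1-q$.
Otherwise it is a \emph{storing step}.
A run is cut short if a failed estimate makes an operation undefined or makes it exceed its time bound.

The \emph{overall algorithm} takes an accuracy $\varepsilon$ and a failure probability $\beta$.
It starts from $z=0$ and performs
\[
J:=\lceil\log_{4/3}(8NH^2/\varepsilon)\rceil
\]
stages.
Stage $j=0,\dots,J-1$ makes $\lceil\log_2(J/\beta)\rceil$ runs from $z$ with $\delta=(3/4)^j$.
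It then replaces $z$ by the returned point with the least measured value of $f$.
The output is $z+H(\hat Fz-z)_1\one$.

\subsection{Error Bound and Convergence}

\begin{theorem}\label{thm}
There is an absolute constant $c_0$ for which the following holds.
Let $F$ satisfy Assumption~\ref{as}, let $\varepsilon,\beta\in(0,1/2)$, and suppose that $\varepsilon_F\le\varepsilon(NH)^{-c_0}$.
With probability at least $1-\beta$, the overall algorithm returns $\alpha$ with $\|\alpha-\alpha^\star\|_\infty\le\varepsilon$.
It uses
\[
O\big(N^{3/2}\log^5(NH)\,J\log(J/\beta)\big)
\]
backups, where $J=O(\log(NH/\varepsilon))$, and $\mathrm{poly}(N,\log(H/(\varepsilon\beta)))$ further operations.
\end{theorem}

We first analyze an \emph{ideal run}.
It uses the same random numbers as the real run, but repairs every failure.
Moments that violate~\eqref{eq:moments} and inaccurate measurements are replaced by exact values, and every sampled index is exact.
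By Lemma~\ref{lem:fd} and~\eqref{eq:zeta}, the two runs coincide with probability at least $3/4$.

In an ideal run, induction on $k$ gives $W\succeq\lambda I$.
Indeed, this bound and $\Sigma\preceq ND^2I$ give $\rho^2I\preceq\Gamma\preceq R^2I$, so Lemma~\ref{lem:est} applies.
Then $\mathrm{tr}(W^{-1}S)\le1$, and hence $W-\kappa S\succeq(1-\kappa)W\succ0$, which preserves the bound.
We also have $\|g\|_2,\|y\|_2\le1/\rho$, and so $W\preceq(1+M/\rho^2)I$.

Assume that $\Delta(z)\le2\delta$ and $\varepsilon_F\le\delta\zeta^3/(64N^3)$.
By Lemma~\ref{lem:gap}, there is a vector $u^\star$ with $\|u^\star\|_\infty\le D/2$ such that $z+\delta u^\star-\alpha^\star$ is a multiple of $\one$.
We compare the run with the fixed point of reference
\[
w:=\tfrac45u^\star .
\]
Let $k^\ast$ be the first $k$ at which $k=K$, or the memory is full, or $\Delta(x^k)\le\delta$.
Write $\E_k$ for expectation given everything up to and including line~\ref{line:setup} of iteration $k$.
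The event $\{k<k^\ast\}$ and the mean $\bar g_k$ of that iteration's samples are determined by this information.
We omit the index $k$ when it is clear, and set
\[
\Gamma_0:=\hat\Sigma+W^{-1},\qquad\chi:=\|\bar g\|_{\Gamma_0}.
\]

The first lemma says that every cut is either deep or long in the norm $\|\cdot\|_{\Gamma_0}$.

\begin{lemma}\label{lem:cut}
If $k<k^\ast$, then
\[
\bar g^\top(w-m)\ge\tfrac1{10}|\bar g^\top w|+32\eta(1-\ell\chi).
\]
\end{lemma}

\begin{proof}
Let $L(v):=c^\top(v-u)$.
The chosen row satisfies $(Ux^k-x^k)_i\ge f(x^k)-2\varepsilon_F$, and $2\varepsilon_F\le\delta/8$.
Applying~\eqref{eq:subgrad} at $z+\delta v$ gives
\[
\delta L(v)\ge\Delta(x^k)-\Delta(z+\delta v)-\delta/4 .
\]
Since $\Delta(x^k)>\delta$, we get $L(u^\star)\ge3/4$ and $L(0)\ge-5/4$.
From $L(w)=\frac45L(u^\star)+\frac15L(0)$, it follows that $L(w)\ge1/3$ and $L(0)\le5L(w)$.
Thus $c^\top w=L(w)-L(0)$ lies between $-4L(w)$ and $L(w)+5/4\le5L(w)$.
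Consequently,
\begin{equation}\label{eq:self}
L(w)\ge\tfrac1{10}|c^\top w|+\tfrac16 .
\end{equation}

By Lemma~\ref{lem:est} and $\|c\|_2\le2$,
\[
\|c\|_\Gamma\le\|c\|_{\Gamma_0}+2\rho\le\sigma\chi+3\rho .
\]
The same lemma then gives $c^\top\psi\ge\sigma(1-\ell\chi)-6\ell\rho$.
We have $c^\top(w-m)=L(w)+32\eta\,c^\top\psi$.
Using~\eqref{eq:self}, $32\eta\ell\le1$ and $6\rho=1/12$, we obtain
\[
c^\top(w-m)-\tfrac1{10}|c^\top w|\ge32\eta\sigma(1-\ell\chi)+\tfrac1{12}.
\]
Finally, $\|\sigma\bar g-c\|_2\le2\xi/\rho$ and $\|w-m\|_2+\|w\|_2\le3\sqrt ND$.
Replacing $c$ by $\sigma\bar g$ therefore changes the left side by at most $6\rho=1/12$.
Dividing by $\sigma$ proves the claim.
\end{proof}

Let $\Psi_k$ be the value, at the start of iteration $k$, of the potential
\begin{equation*}
\begin{split}
\Psi:={}&\log\int_{[-D,D]^N}\exp\Big(\theta^\top(v-w)-\sum_{y\in\mem}|y^\top v|\Big)dv\\
&-\tfrac1{10}\log\det W .
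\end{split}
\end{equation*}

\begin{lemma}\label{lem:drift}
If $k<k^\ast$, then
\[
\E_k[\Psi_{k+1}-\Psi_k]\le-4\eta^2-\tfrac{\eta}{20}|\bar g^\top w| .
\]
\end{lemma}

\begin{proof}
Consider a moving step.
Under $\nu$, the variable $Y:=g^\top(v-\bar m)$ is centered and log-concave, with variance at most $1$.
By (F1), $\E_\nu|Y|^j\le e\,j!$ for all $j\ge1$.
Since $\eta\le1/32$,
\[
\E_\nu e^{\eta Y}\le1+e\eta^2/(1-\eta)\le1+3\eta^2 .
\]
Also, $|g^\top(\bar m-m)|\le\eta$ by~\eqref{eq:moments}.
The change in $\Psi$ is therefore
\begin{equation}\label{eq:move}
\log\E_\nu e^{\eta g^\top(v-w)}\le4\eta^2-\eta g^\top(w-m).
\end{equation}

Now consider a storing step, and let $\varsigma:=\|y\|_\Sigma\le1$.
By (F1), $|y^\top v|\ge\varsigma/4$ with $\nu$-probability at least $1/2$.
Hence
\[
\E_\nu e^{-|y^\top v|}\le\tfrac12+\tfrac12e^{-\varsigma/4}\le1-\varsigma/10 .
\]
Since $\varsigma\ge\varsigma^2\ge\|y\|^2_{\hat\Sigma}/2$, the first term of $\Psi$ falls by at least $\|y\|_{\hat\Sigma}^2/20$.
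For the second term, $\mathrm{tr}(W^{-1}S)\le1$ gives $\det(W-\kappa S)\ge(1-\kappa)\det W$.
Adding $yy^\top$ multiplies the determinant by at least $1+\|y\|^2_{W^{-1}}$, and adding $\lambda I$ does not decrease it.
So $\log\det W$ grows by at least $\|y\|_{W^{-1}}^2/2-2\kappa$.
In total, $\Psi$ changes by at most $\kappa/5-\|y\|_{\Gamma_0}^2/20$.
By Jensen's inequality, the mean change is at most $\kappa/5-\chi^2/20$.

We combine the two cases using~\eqref{eq:move}, Lemma~\ref{lem:cut} and $1/2\le1-q\le1$.
Since $q\kappa/5=4\eta^2$ and $q/20=64\ell^2\eta^2$,
\begin{equation*}
\begin{split}
&\E_k[\Psi_{k+1}-\Psi_k]+\tfrac\eta{20}|\bar g^\top w|\\
&\qquad\le\eta^2\big(4-16+32\ell\chi+4-64\ell^2\chi^2\big).
\end{split}
\end{equation*}
The claim follows from $32t-64t^2\le4$.
\end{proof}

It remains to show that noise in the stored cuts does not penalize $w$ too much.
Let $\mathcal K$ be the set of storing steps $k<k^\ast$, and let
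\[
A:=\sum_{k\in\mathcal K}|\bar g_k^\top w| .
\]

\begin{lemma}\label{lem:noise}
$\E\sum_{k\in\mathcal K}|y_k^\top w|\le M^{1/4}(2\,\E A+1)$.
\end{lemma}

\begin{proof}
Define $X\in\R^K$ by $X_k:=(y_k-\bar g_k)^\top w$ for $k\in\mathcal K$, and $X_k:=0$ otherwise.
Let $Y:=(\sum_{k\in\mathcal K}w^\top S_kw)^{1/2}$.
At time $k^\ast$, the matrix $W$ is positive definite, and $(M+1)\lambda\|w\|_2^2\le1$.
Expanding $w^\top Ww\ge0$ gives
\[
\kappa Y^2\le\sum_{k\in\mathcal K}(y_k^\top w)^2+1,
\]
and hence
\begin{equation}\label{eq:Y}
\sqrt\kappa\,Y\le A+\|X\|_2+1 .
\end{equation}

The vector $X$ is a sum of bounded martingale differences, one for each sample $g_{k,l}$ with $k\in\mathcal K$.
This difference equals $(g_{k,l}-\bar g_k)^\top w/B$ in coordinate $k$ and is zero elsewhere.
By the triangle inequality, the square root of the sum of their squared norms is at most $(Y+A)/\sqrt B$.
From (F3), \eqref{eq:Y} and $\kappa\le1$, we get
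\[
\E\|X\|_2\le\frac{C_0}{\sqrt{\kappa B}}\big(2\,\E A+\E\|X\|_2+1\big).
\]
By~\eqref{eq:par}, $C_0/\sqrt{\kappa B}\le\frac14M^{-1/4}$ for large $C$.
Thus $\E\|X\|_2\le\frac13M^{-1/4}(2\,\E A+1)$.
Since $|\mathcal K|\le M$, we have $\sum_{k\in\mathcal K}|y_k^\top w|\le A+\sqrt M\|X\|_2$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We first bound the total fall of the potential in an ideal run.
The exponent in the definition of $\Psi$ is $(K/\rho)$-Lipschitz in $v$.
Restrict the integral to the cube with center $w$ and half-width $\rho/(K\sqrt N)$, which lies in $[-D,D]^N$.
On this cube the exponent is at least $-\sum_{y\in\mem}|y^\top w|-1$.
Together with $W\preceq(1+M/\rho^2)I$, this gives
\[
\Psi_0-\Psi_{k^\ast}\le\sum_{k\in\mathcal K}|y_k^\top w|+L_0,
\]
where
\[
L_0:=1+N\log\frac{DK\sqrt N}{\rho}+\frac N{10}\log\frac{1+M/\rho^2}{\lambda}.
\]
By~\eqref{eq:par}, $L_0=O(N\log(CNH))$, with an implied constant that does not depend on $C$.

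Let $Q:=\E\sum_{k<k^\ast}|\bar g_k^\top w|$.
Each coin is tossed after $\bar g_k$ is fixed, so $\E A=qQ$.
Summing Lemma~\ref{lem:drift} over $k$ and applying Lemma~\ref{lem:noise} yields
\[
4\eta^2\,\E k^\ast+\tfrac\eta{20}Q\le2qM^{1/4}Q+M^{1/4}+L_0 .
\]
For large $C$, we have $2qM^{1/4}=2560\,\eta/C\le\eta/20$.
The terms in $Q$ can then be dropped, and $4\eta^2\,\E k^\ast\le M^{1/4}+L_0$.
On the other hand,
\[
\eta^2K\ge\frac{\eta^2M}{16q}\ge\frac{CN\log(NH)}{20480}.
\]
For large $C$, it follows that $\E k^\ast\le K/8$, so $\Pr(k^\ast=K)\le1/8$.
The memory fills with probability at most $qK/M\le1/8$.
Thus an ideal run visits a point with $\Delta\le\delta$ with probability at least $3/4$.
A real run does so with probability at least $1/2$, whatever happened before it.

Now consider the overall algorithm.
Every stage has $\delta\ge\varepsilon/(8NH^2)$.
Since $1/\zeta\le(NH)^{O(1)}$ and $NH\ge2$, a large enough $c_0$ ensures that $\varepsilon_F\le\delta\zeta^3/(64N^3)$ and $H\varepsilon_F\le\varepsilon/2$.
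Suppose that a stage starts with $\Delta(z)\le2\delta$, as the first one does.
With probability at least $1-\beta/J$, one of its runs visits a point with $\Delta\le\delta$.
The selected point then has
\[
\Delta\le\delta+2\varepsilon_F\le2\cdot\tfrac34\delta,
\]
which is the condition for the next stage.
With probability at least $1-\beta$, the final point has $\Delta(z)\le2(3/4)^J\le\varepsilon/(4NH^2)$.
Lemma~\ref{lem:gap} now gives the error bound.

A run sets up at most $K$ samplers and draws at most $K+MB$ samples.
Both $K$ and $MB$ are $O(\ell^2M^{3/2})$.
A run therefore uses
\[
O(\ell^2M^{3/2}\log N)=O\big(N^{3/2}\log^5(NH)\big)
\]
backups.
The other work in each iteration takes time $\mathrm{poly}(N,\log H)$, by (F2) and Lemma~\ref{lem:geo}.
\end{proof}

The proof shows where the exponent comes from.
Ignoring logarithms, about $N$ cuts are stored, at a total cost of $NB$.
Their noise inflates the penalty on $w$ by a factor of at most about $\sqrt{N/B}$.
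The step size must be reduced by this factor, which leads to $N^2/B$ moving steps.
The choice $B=\sqrt N$ balances the two costs.

\begin{cor}\label{cor}
Suppose that rewards lie in $[-1,1]$ and that backups are as accurate as Theorem~\ref{thm} requires.
With probability at least $1-\beta$, and with polynomial work between backups:
\begin{itemize}
\item[$(i)$] For a finite POMDP with $|\ms||\ma|\ge2$, $\widetilde O((|\ms||\ma|)^{3/2})$ FIB backups give $\alpha$-vectors such that
\[
\big|\max_ab^\top\alpha_a-\max_ab^\top\alpha^\star_a\big|\le\varepsilon
\]
for every belief $b$. The count does not depend on $|\mo|$.
\item[$(ii)$] For a finite, fully observable Markov decision process with $|\ms|\ge2$, $\widetilde O(|\ms|^{3/2})$ Bellman backups give the optimal value function to within $\varepsilon$. The count does not depend on $|\ma|$.
\end{itemize}
\end{cor}

\begin{proof}
Each coordinate of~\eqref{eq:fib} is a constant plus a sum of maxima of linear functions with nonnegative coefficients.
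It is therefore convex and monotone.
Property $(iii)$ of Assumption~\ref{as} follows from $\sum_{o,s'}\Omega_o^{s',a}T^{s,a}_{s'}=1$, and $F0=r$.
Theorem~\ref{thm} applies with $N=|\ms||\ma|$, and $(i)$ follows because $b$ is a probability vector.
For $(ii)$, apply the theorem to $(Fx)(s)=\max_a[r(s,a)+\gamma\sum_{s'}T^{s,a}_{s'}x(s')]$ with $N=|\ms|$.
\end{proof}

\section{Conclusions and Future Work}

We showed that a convex, monotone, uniformly discounted Bellman equation in $N$ unknowns with bounded rewards can be solved in randomized polynomial time from $\widetilde O(N^{3/2})$ backups.
This is fewer than general convex minimization requires, and it applies to FIB at every horizon.
The algorithm stores $\widetilde O(N)$ vectors and has large constants.
We have not tested it numerically and do not propose it as a practical replacement for AA.

Two questions remain.
$(i)$ Can polynomial time be combined with a nearly linear number of backups?
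Our analysis loses a power of $N$ only in Lemma~\ref{lem:noise}, where a sum of absolute errors is bounded through a sum of squares.
$(ii)$ Can the shift of Lemma~\ref{lem:geo} be approximated cheaply enough to serve inside an Anderson-type iteration?

\end{document}
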